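# A short proof of Hölder stability for weak Minty solutions under strong quasiconvexity and the relaxed upper-sign property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of M. Ait Mansour, R. A. Elakri and M. Laghdir [2], with the same constants. That theorem is a Hölder estimate for weak Minty solutions of a Hölder-perturbed equilibrium problem. Its reference bifunction vanishes on the diagonal, is strongly quasiconvex in the second argument and has a relaxed upper-sign property. The two preparatory results of the original proof are replaced by one observation: a point violating quadratic growth would produce negative values arbitrarily close to the reference solution, by repeated halving. We also recover, with better constants, the companion estimates of [2] for perturbed convex constraints (with a quasimonotone bifunction, Lipschitz and strongly quasiconvex in its second argument) and for strongly quasiconvex programs.

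*2020 Mathematics Subject Classification.* 49J40, 90C26, 90C31.

*Key words and phrases.* Parametric equilibrium problems, weak Minty solutions, upper-sign property, strong quasiconvexity, quadratic growth, Hölder estimates.

## 1. Introduction

Quantitative stability asks how far the solutions of a problem can move when its data are perturbed. For equilibrium problems [4], the model is a convex subset $K$ of a normed space and a family of bifunctions $f_p:K\times K\to\mathbb R$, and one seeks $x\in K$ with

$$EP(f_p,K)\qquad f_p(x,y)\ge 0,\quad \forall y\in K. \tag{1.1}$$

Ait Mansour and Riahi [3] obtained Hölder estimates for (1.1) under strong monotonicity, and Ait Mansour and Aussel [1] treated quasimonotone variational inequalities. In [2], Ait Mansour, Elakri and Laghdir replaced strong monotonicity by strong quasiconvexity, combined with the relaxed upper-sign property of Castellani and Giuli [5]. Their main result, [2, Theorem 4.6], concerns the sets $M_p^\mu$ of weak Minty solutions near a reference parameter $\bar p$. Under the hypotheses recalled in Theorem 4.1 below, it states that

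$$\operatorname{haus}(M_p^{\mu},M_{\bar p}^{\bar\mu})\le\kappa\|p-\bar p\|^{\tilde\gamma}. \tag{1.2}$$

The proof in [2] has three stages. First, a weak Minty solution $\bar x$ of the reference problem is shown to be a global equilibrium point [2, Lemma 4.4]. Second, equilibrium points are shown to be strong equilibrium points, which means that $f_{\bar p}(\bar x,\cdot)$ grows quadratically [2, Proposition 3.4]. Third, this growth is compared with the perturbed Minty inequality. The first two stages use strong quasiconvexity separately, once with a small weight and once with an optimized weight.

We keep the final comparison and replace the first two stages by Lemma 3.1. Its proof uses a single inequality, at midpoints, and keeps track only of a sign. It needs no separate local-to-global step, no auxiliary class of solutions, and no choice of weight. Lemma 3.1 and the proof of Theorem 4.1 form the entire argument for (1.2), and neither relies on an outside result.

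The closest work on the growth step concerns strongly quasiconvex functions. Nam and Sharkansky [9, Theorem 5.1] move along a geometric sequence of points towards a *global* minimizer and sum the resulting series. Hadjisavvas and Lara [6, Theorem 4] use a uniform partition and a Riemann sum, and their inequality could also replace the first two stages. Both obtain twice the growth constant of [2]. Our halving sequence is a geometric sequence as in [9], but it needs only local minimality and nothing is summed. We include a short derivation of their constant as a complement, without claiming that constant as new.

Section 2 fixes the definitions and Section 3 contains the halving argument. Section 4 treats perturbations of the bifunction, including the main theorem, and then perturbations of the constraints. Section 5 applies the results to quasiconvex programming.

## 2. Preliminaries

Throughout, $X$, $M$ and $\Lambda$ are real normed spaces, $\bar B_X$ is the closed unit ball of $X$, and $K\subset X$ is nonempty and convex. We use the convention $0^0=1$. For nonempty $A,B\subset X$, the Hausdorff distance satisfies

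$$\operatorname{haus}(A,B):=\max\Big\{\sup_{a\in A}d(a,B),\ \sup_{b\in B}d(b,A)\Big\}\le\sup_{a\in A,\ b\in B}\|a-b\|. \tag{2.1}$$

### 2.1. Weak Minty solutions and notation

For $p\in M$ and $\mu\ge0$, let $S_p$ be the solution set of (1.1), and let

$$M_p^\mu:=\{x\in K:\ f_p(y,x)\le\mu\|y-x\|^2\ \text{ for all } y\in K\}$$

be the set of *weak $\mu$-Minty solutions*.

### 2.2. The relaxed upper-sign property

**Definition 2.1** ([5]). A bifunction $f:K\times K\to\mathbb R$ has the *$\mu$-upper sign property* if each $x\in K$ has a convex neighborhood $V_x$ such that, for every $y\in K\cap V_x$,

$$\Big[f(z_t,x)\le\mu\|z_t-x\|^2\ \ \forall t\in\,]0,1[\Big]\ \Longrightarrow\ f(x,y)\ge0, \tag{2.2}$$

where $z_t=(1-t)x+ty$.

### 2.3. Generalized convexity and monotonicity

Given $\alpha>0$, a function $g:K\to\mathbb R$ is *$\alpha$-strongly quasiconvex* [10] if, for all $x,y\in K$ and $t\in[0,1]$,

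$$g\big((1-t)x+ty\big)\le\max\{g(x),g(y)\}-\alpha t(1-t)\|x-y\|^2. \tag{2.3}$$

This is the normalization of [2]. The modulus used in [6, 8, 9] is $2\alpha$.

A bifunction $f$ is *quasimonotone* if $f(x,y)>0$ implies $f(y,x)\le0$. It is *$\mu$-weakly pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le\mu\|x-y\|^2$.

## 3. Penalization by halving

**Lemma 3.1.** *Let $\bar x\in K$ and $c>0$. Let $h:K\to\mathbb R$ be nonnegative on $K\cap V$ for some neighborhood $V$ of $\bar x$, and suppose that*

$$h\Big(\frac{\bar x+y}{2}\Big)\le\max\{0,h(y)\}-c\|y-\bar x\|^2,\quad\forall y\in K. \tag{3.1}$$

*Then $h(y)\ge c\|y-\bar x\|^2$ for all $y\in K$.*

*Proof.* Suppose that $h(y)<c\|y-\bar x\|^2$ for some $y\in K$. Then $y\ne\bar x$, since $h(\bar x)\ge0$. Both entries of the maximum in (3.1) are therefore smaller than $c\|y-\bar x\|^2$, so $h$ is negative at the midpoint of $\bar x$ and $y$. In particular, this midpoint also violates the conclusion. Repeating the step gives $h\big(\bar x+2^{-n}(y-\bar x)\big)<0$ for all $n\ge1$. These points eventually lie in $K\cap V$, a contradiction. $\square$

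**Remark 3.2.** If $h(\bar x)=0$ and $h$ is $\alpha$-strongly quasiconvex, then (3.1) with $c=\alpha/4$ is the case $t=\frac12$ of (2.3).

Condition (3.1) is strictly weaker. On $K=[0,1]$, put $h(y)=y^2$ for rational $y$ and $h(y)=2y^2$ otherwise. This function is not quasiconvex, but $h(y/2)=h(y)/4$, so (3.1) holds with $\bar x=0$ and $c=\frac34$. Conditions imposed only on segments issuing from a minimizer also appear in [7].

The next result is not needed for the main theorem and serves only to improve constants. Its inequality is known [6, 9].

**Proposition 3.3.** *Let $h:K\to\mathbb R$ be $\alpha$-strongly quasiconvex, with $h(\bar x)=0$ and $h\ge0$ near $\bar x$ in $K$. Then $h(y)\ge\frac\alpha2\|y-\bar x\|^2$ for all $y\in K$.*

*Proof.* We may assume $K\ne\{\bar x\}$. By Lemma 3.1, $h\ge0$ on $K$, so

$$c_*:=\inf_{y\in K\setminus\{\bar x\}}\frac{h(y)}{\|y-\bar x\|^2}$$

is finite and nonnegative. For $y\ne\bar x$ and $0<t<1$,

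$$c_*t^2\|y-\bar x\|^2\le h\big(\bar x+t(y-\bar x)\big)\le h(y)-\alpha t(1-t)\|y-\bar x\|^2.$$

Divide by $\|y-\bar x\|^2$ and take the infimum over $y$. This gives $c_*t^2\le c_*-\alpha t(1-t)$, that is, $c_*\ge\alpha t/(1+t)$. Let $t\to1$. $\square$

## 4. Quantitative stability

### 4.1. Perturbation of the bifunction

Fix $\bar p\in M$ and a neighborhood $N$ of $\bar p$. The perturbation is controlled by the following assumption.

$(\mathcal A_1)$ There are $\theta>0$, $\gamma\ge0$ and $0\le\delta<2$ such that, for all $x,y\in K$ and $p\in N$,

$$|f_p(x,y)-f_{\bar p}(x,y)|\le\theta\|p-\bar p\|^\gamma\|x-y\|^\delta.$$

**Theorem 4.1** ([2, Theorem 4.6]). *Assume $(\mathcal A_1)$ and the following conditions:*

i) *for some $\bar\alpha>0$ and all $x\in K$, the function $f_{\bar p}(x,\cdot)$ is $\bar\alpha$-strongly quasiconvex and $f_{\bar p}(x,x)=0$;*

ii) *for some $\bar\mu\ge0$, $f_{\bar p}$ has the $\bar\mu$-upper sign property and $M_{\bar p}^{\bar\mu}\neq\emptyset$;*

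iii) $0\le\mu<\bar\alpha/4$.

*Then, for every $p\in N$ with $M_p^\mu\ne\emptyset$,*

$$\operatorname{haus}(M_p^\mu,M_{\bar p}^{\bar\mu})\le\kappa\|p-\bar p\|^{\tilde\gamma},\qquad \kappa=\Big(\frac{\theta}{\frac14\bar\alpha-\mu}\Big)^{\frac1{2-\delta}},\quad\tilde\gamma=\frac{\gamma}{2-\delta}. \tag{4.1}$$

*Proof.* Take $\bar x\in M_{\bar p}^{\bar\mu}$ and $x\in M_p^\mu$. By (2.1) it suffices to bound $d:=\|x-\bar x\|$, and we may assume $d>0$.

Put $h=f_{\bar p}(\bar x,\cdot)$. Since $\bar x\in M_{\bar p}^{\bar\mu}$, the premise of (2.2) holds at $\bar x$ for every $y\in K$. Hence $h\ge0$ near $\bar x$ in $K$. By i) with $t=\frac12$, $h$ satisfies (3.1) with $c=\bar\alpha/4$. Using in turn Lemma 3.1, $(\mathcal A_1)$ and $x\in M_p^\mu$, we get

$$\frac{\bar\alpha}{4}d^2\le f_{\bar p}(\bar x,x)\le f_p(\bar x,x)+\theta\|p-\bar p\|^\gamma d^\delta\le\mu d^2+\theta\|p-\bar p\|^\gamma d^\delta. \tag{4.2}$$

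Thus $(\frac14\bar\alpha-\mu)\,d^{2-\delta}\le\theta\|p-\bar p\|^\gamma$, which gives (4.1). $\square$

**Remark 4.2.**

- Theorem 4.1 contains the full statement of [2, Theorem 4.6]. That statement also assumes that $K$ is closed, that the solution sets are bounded, that $\gamma\le\min\{1,2-\delta\}$, and that $(\mathcal A_1)$ holds for all pairs of parameters in $N$. None of these assumptions is used above.
- In [2], $M_p^\mu$ is nonempty for $p\ne\bar p$ by hypothesis, and for $p=\bar p$ by the standing convention of [2, Section 2.3]. Some such proviso is needed at $\bar p$, since $M_{\bar p}^{\mu}$ is empty in [2, Example 4.9].
- The proof uses i) only through $f_{\bar p}(\bar x,\cdot)$ satisfying (3.1) for $\bar x\in M_{\bar p}^{\bar\mu}$.

The same chain of inequalities handles ordinary equilibrium points.

**Corollary 4.3** ([2, Theorem 4.11]). *Assume $(\mathcal A_1)$ and conditions i) and iii) of Theorem 4.1. Suppose that $S_p\neq\emptyset$ for all $p\in N$, and that $f_p$ is $\mu$-weakly pseudomonotone for all $p\in N\setminus\{\bar p\}$. Then*

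$$\operatorname{haus}(S_p,S_{\bar p})\le\kappa\|p-\bar p\|^{\tilde\gamma},\quad\forall p\in N.$$

*Proof.* The case $p=\bar p$ is trivial. Otherwise, take $\bar x\in S_{\bar p}$ and $x\in S_p$. Then $f_{\bar p}(\bar x,\cdot)\ge0$ on $K$, and $x\in M_p^\mu$ by weak pseudomonotonicity. So (4.2) holds, and the conclusion follows as before. $\square$

**Corollary 4.4.** *Theorem 4.1 and Corollary 4.3 remain true with $\bar\alpha/4$ replaced by $\bar\alpha/2$, both in iii) and in $\kappa$.*

*Proof.* Use Proposition 3.3 for the first inequality of (4.2). $\square$

The next example shows that $\bar\alpha/2$ cannot be replaced by a larger multiple of $\bar\alpha$ in Theorem 4.1. For the growth inequality itself, optimality is shown in [8, Remark 3.2].

**Example 4.5.** Let $K=[0,1]$, $N=[-1,1]$, $\bar p=0$ and

$$f_p(x,y)=y^2-x^2-|p|.$$

Then $(\mathcal A_1)$ holds with $\theta=\gamma=1$ and $\delta=0$. Condition i) holds with $\bar\alpha=2$, because $b^2-s^2\ge2(s-a)(b-s)$ whenever $0\le a\le s\le b$. Letting $t\to1$ in (2.2) shows that $f_0$ has the $0$-upper sign property.

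Take $\mu=\bar\mu=0$. Then $M_p^0=[0,|p|^{1/2}]$, so $\operatorname{haus}(M_p^0,M_0^0)=|p|^{1/2}$. This is exactly the bound of Corollary 4.4.

### 4.2. Perturbation of the feasible set

Let $D\subset X$ be convex, let $f:D\times D\to\mathbb R$, and let $\bar\Lambda\subset\Lambda$. For $\lambda\in\bar\Lambda$, let $K_\lambda$ be a convex subset of $D$, and let $S_\lambda$ be the solution set of $EP(f,K_\lambda)$. We consider the following assumptions, with constants $L,\alpha,R>0$.

$(\mathcal A_2)$ $K_{\lambda'}\subset K_\lambda+L\|\lambda-\lambda'\|\bar B_X$ for all $\lambda,\lambda'\in\bar\Lambda$.

$(\mathcal A_3)$ For each $x\in D$, $f(x,x)=0$, and $f(x,\cdot)$ is $\alpha$-strongly quasiconvex and $R$-Lipschitz on $D$.

Here no growth lemma is needed. We divide (2.3) by $t$ and let $t\to0$, as in the first-order condition for strong quasiconvexity of Vladimirov, Nesterov and Chekanov [11].

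**Theorem 4.6.** *Assume $(\mathcal A_2)$ and $(\mathcal A_3)$. Suppose that $f$ is quasimonotone and that $S_\lambda\ne\emptyset$ for all $\lambda\in\bar\Lambda$. Then each $S_\lambda$ is a singleton $\{x_\lambda\}$, and*

$$\|x_\lambda-x_{\lambda'}\|\le\Big(\frac{LR}{\alpha}\Big)^{1/2}\|\lambda-\lambda'\|^{1/2},\quad\forall\lambda,\lambda'\in\bar\Lambda. \tag{4.3}$$

*Proof.* Let $x\in S_\lambda$ and $x'\in S_{\lambda'}$. By quasimonotonicity, one of $f(x,x')$ and $f(x',x)$ is nonpositive. By symmetry, assume $f(x,x')\le0$. Choose $y\in K_\lambda$ with $\|y-x'\|\le L\|\lambda-\lambda'\|$. For $0<t<1$ we have $x+t(y-x)\in K_\lambda$, so

$$\begin{aligned}0\le f\big(x,x+t(y-x)\big)&\le f\big(x,x+t(x'-x)\big)+tR\|y-x'\|\\&\le-\alpha t(1-t)\|x-x'\|^2+tLR\|\lambda-\lambda'\|.\end{aligned}$$

Dividing by $t$ and letting $t\to0$ gives $\alpha\|x-x'\|^2\le LR\|\lambda-\lambda'\|$. Taking $\lambda=\lambda'$ gives uniqueness. $\square$

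**Remark 4.7.** This contains [2, Theorem 4.13], which gives the larger constant $(LR/(\alpha\tau))^{1/2}+L$, with $0<\tau<\frac14$, on a smaller neighborhood.

In [2], the conditions in $(\mathcal A_3)$ are stated on all of $X$. We impose them on $D$ because they are incompatible on a nonzero normed space. Indeed, for $g=f(0,\cdot)$ they would give

$$0=g(0)\le\max\{g(v),g(-v)\}-\alpha\|v\|^2\le R\|v\|-\alpha\|v\|^2$$

for every $v\in X$, which fails for large $v$.

## 5. Application to parametric quasiconvex programming

The following statements imply the estimates of [2, Theorems 5.4 and 5.9], with smaller constants.

**Corollary 5.1.** *Assume $(\mathcal A_2)$. Let $g:D\to\mathbb R$ be $\alpha$-strongly quasiconvex and $R$-Lipschitz, and suppose that $g$ attains its minimum on each $K_\lambda$, $\lambda\in\bar\Lambda$. Then the minimizers $x_\lambda$ are unique and satisfy (4.3).*

*Proof.* Apply Theorem 4.6 to $f(x,y)=g(y)-g(x)$. $\square$

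**Corollary 5.2.** *For each $p\in N$, let $g_p:K\to\mathbb R$ be $\alpha$-strongly quasiconvex and attain its minimum at $x_p$. Suppose that, for some $\vartheta,\gamma>0$,*

$$|g_p(x)-g_{p'}(x)|\le\vartheta\|p-p'\|^\gamma,\quad\forall x\in K,\ \forall p,p'\in N.$$

*Then $x_p$ is the only minimizer of $g_p$, and*

$$\|x_p-x_{p'}\|\le\Big(\frac{2\vartheta}{\alpha}\Big)^{1/2}\|p-p'\|^{\gamma/2},\quad\forall p,p'\in N.$$

*Proof.* Proposition 3.3, applied to $g_p-g_p(x_p)$, gives

$$g_p(y)-g_p(x_p)\ge\frac\alpha2\|y-x_p\|^2,\quad\forall y\in K.$$

This proves uniqueness. Take $y=x_{p'}$ and add the same inequality with $p$ and $p'$ exchanged:

$$\alpha\|x_p-x_{p'}\|^2\le(g_p-g_{p'})(x_{p'})+(g_{p'}-g_p)(x_p)\le2\vartheta\|p-p'\|^\gamma.\qquad\square$$

## References

[1] M. Ait Mansour and D. Aussel, *Quasimonotone variational inequalities and quasiconvex programming: quantitative stability*, Pacific J. Optim. **2** (2006), 611–626.

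[2] M. Ait Mansour, R. A. Elakri and M. Laghdir, *Quantitative stability for equilibrium problems under relaxed upper-sign properties: application to quasiconvex programming*, Appl. Anal. Optim. **3** (2019), 307–331.

[3] M. Ait Mansour and H. Riahi, *Sensitivity analysis for abstract equilibrium problems*, J. Math. Anal. Appl. **306** (2005), 684–691.

[4] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student **63** (1994), 123–145.

[5] M. Castellani and M. Giuli, *Refinements of existence results for relaxed quasimonotone equilibrium problems*, J. Global Optim. **57** (2013), 1213–1227.

[6] N. Hadjisavvas and F. Lara, *Characterizations of strongly quasiconvex functions*, arXiv:2509.21580 (2025).

[7] P. Q. Khanh and F. Lara, *Star quasiconvexity: a unified approach for linear convergence of first-order methods beyond convexity*, arXiv:2510.24981 (2025).

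[8] J. F. Matos Ascona, J. C. Huaccha Neyra, L. Santa Cruz Calderón and H. L. López-Lázaro, *First-order characterizations of strong quasiconvexity with the exact modulus*, arXiv:2611.17477 (2026).

[9] N. M. Nam and J. Sharkansky, *On strong quasiconvexity of functions in infinite dimensions*, arXiv:2409.17450 (2024).

[10] B. T. Polyak, *Existence theorems and convergence of minimizing sequences in extremum problems with restrictions*, Soviet Math. Dokl. **7** (1966), 72–75.

[11] A. A. Vladimirov, Yu. E. Nesterov and Yu. N. Chekanov, *On uniformly quasi-convex functionals*, Moscow Univ. Comput. Math. Cybernet. (1978), no. 4, 19–30.
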